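\documentclass[a4paper,10pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}

\newtheorem{thm}{Theorem}
\numberwithin{thm}{section}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\dd}{{\rm d}}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Leb}{{\rm Leb}}
\DeclareMathOperator{\Lap}{Lap}
\newcommand{\eps}{\varepsilon}
\newcommand{\given}{\,|\,}
\newcommand{\real}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nobs}{{n_{\rm obs}}}
\newcommand{\true}{{\rm true}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ind}{\mathbf{1}}

\title{The number of modes of a kernel density martingale posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

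\begin{document}
\maketitle

\begin{abstract}
Predictive resampling turns a kernel density estimate into a posterior distribution over densities. We determine when it also yields a posterior for the number of modes. Take the Gaussian kernel on $\real^d$, or any positive and spherically symmetric Schwartz kernel, with bandwidths $h_n\propto n^{-a}$ for $0<a<1/(d+2)$, and count the modes above a fixed positive level. We prove that the count converges almost surely to a finite limit if and only if $a<1/(d+4)$, or $a=1/(d+4)$ and $d\le2$. The limit is then the count for the limiting density. The textbook bandwidth $n^{-1/(d+4)}$ is thus exactly critical. At this bandwidth, and for every dataset, the posterior probability of $k$ or more modes is at least of order $1/k$ on the line and $1/\log k$ in the plane, so the posterior is proper but has infinite mean. From dimension three on, there are infinitely many modes with positive probability. For i.i.d.~data from a smooth density with nondegenerate critical points, and a noncritical level below its maximum, the posterior for the count is consistent if and only if $a<1/(d+4)$.
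\end{abstract}

\section{Introduction}\label{sec:intro}
In predictive Bayesian inference, a rule for forecasting the next observation takes the place of prior and likelihood. The unseen part of the population is simulated from the rule, and the law of a parameter computed from the completed population is its martingale posterior \citep{fong}. We consider the rule given by the classical kernel density estimator (KDE). Starting from data $Y_i=y_i\in\real^d$, $i\le\nobs$, one draws
\begin{equation}\label{eq:scheme}
Y_{n+1}\given Y_1,\ldots,Y_n\sim f_n,\qquad f_n(y)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{y-Y_i}{h_n}\Big),\qquad n\ge\nobs,
\end{equation}
with $h_n\propto n^{-a}$. A posterior draw of a parameter $\theta$ is obtained by evaluating $\theta(f_n)$ at a large $n$. This is justified only if $\theta(f_n)$ converges.

The aim of this paper is to settle that question for the number of modes. Finding modes is one of the main uses of a density estimate \citep{silverman}, and it is the question for which the galaxy data of \citet{roeder} became a benchmark. It is also a natural test of the predictive approach, which promises a posterior for every functional, including those for which no standard error is available. \citet{fong} report a posterior for the number of modes under a copula rule, and \citet{bariletto} and \citet{liwade} base clustering methods on martingale posteriors for densities. The difficulty is that the count is not continuous in the uniform norm (see \citealp{donoho}), so convergence of the densities does not settle it. For a similar reason, the consistency theorem of \citet{bariletto} discards clusters of small persistence.

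Kernel rules were examined as predictives by \citet{west} and \citet{battiston}. For the scheme~\eqref{eq:scheme}, almost sure (a.s.) weak convergence was proved by \citet{hilbert} and by \citet{christensen}. The latter paper is our point of departure. It analyses the Old Faithful and galaxy data with a Gaussian kernel and $h_n=n^{-1/5}$. The joint revision \citep{joint} proves uniform convergence of $f_n$ for $a<1/(2d)$ and a class of kernels containing the Gaussian, and identifies the posterior mean. These papers do not treat modes. For a KDE of i.i.d.~data, the expected number of modes has been studied by \citet{mmf}, \citet{mammen}, \citet{konakov} and \citet{grs}. That work singles out $n^{-1/5}$, on the line, as the order at which spurious modes appear. Their expected number on a fixed interval then stays bounded. Predictive resampling superposes the fluctuations of all later sample sizes, and the outcome is different.

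In Section~\ref{sec:results} we state the results. They concern positive, spherically symmetric Schwartz kernels, exponents $0<a<1/(d+2)$, and modes above a fixed positive level. The count is a.s.~eventually constant and finite if and only if $a<1/(d+4)$, or $a=1/(d+4)$ and $d\le2$ (Theorem~\ref{thm:main}). For the canonical exponent $a=1/(d+4)$, the answer therefore depends on the dimension, and the posterior mean of the count is always infinite (Theorem~\ref{thm:tail}). This applies in particular to both data analyses of \citet{christensen}. The heavy tails persist as $\nobs\to\infty$, and under standard conditions on the true density the posterior is consistent exactly when $a<1/(d+4)$ (Theorem~\ref{thm:freq}).

Some aspects of this have classical relatives. A stationary Gaussian process with infinite second spectral moment has an infinite expected number of zeros \citep{ito}, and \citet{klein} gave an integral condition under which it has infinitely many with positive probability. Our lower bounds adapt the second moment method for occupation densities, in which the same integral appears \citep{geman}. Level sets that are finite almost everywhere but have infinite mean size occur for the Takagi function \citep{buczolich,lagarias}. Our main work is to prove finiteness in the critical case, where the expected count is infinite and the random density is neither Gaussian nor stationary.

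Section~\ref{sec:martingale} introduces the martingale on which the proofs rest. Appendix~\ref{app:local} contains local estimates, Appendix~\ref{app:conv} proves convergence, and Appendix~\ref{app:div} proves the lower bounds and the large sample results.

\section{Counting modes under predictive resampling}\label{sec:results}
Throughout, $K$ is a strictly positive, spherically symmetric density in the Schwartz class on $\real^d$, for example the standard Gaussian density $\phi$. The bandwidths are
\begin{equation}\label{eq:bandwidth}
h_n=cn^{-a},\qquad c>0,\quad 0<a<1/(d+2).
\end{equation}
This is the range in which a KDE estimates gradients consistently. Let $\calG_n=\sigma(Y_1,\ldots,Y_n)$. Probabilities $\Pr$ and expectations $\E$ refer to the resampling, with the data held fixed. We show in Section~\ref{sec:martingale} that $f_n$ and $\nabla f_n$ converge uniformly a.s.~to a random density $f$ and its gradient. For a level $\ell>0$, define
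\[
\theta_\ell(g)=\#\{x\in\real^d\colon x\text{ is a local maximiser of $g$, and }g(x)>\ell\}.
\]
The level may be as small as one likes. It excludes the bumps made by isolated points in the tails.

\subsection{Almost sure convergence of the count}
\begin{thm}\label{thm:main}
Let $(f_n)$ follow~\eqref{eq:scheme} and~\eqref{eq:bandwidth}, with arbitrary data, and let $\ell>0$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $a<1/(d+4)$, or that $a=1/(d+4)$ and $d\le2$. Then, a.s., $f$ has finitely many critical points in $\{f\ge\ell\}$, and
\[
\theta_\ell(f_n)=\theta_\ell(f)<\infty\quad\text{for all sufficiently large $n$.}
\]
\item Suppose that $a=1/(d+4)$ and $d\ge3$. Then, with positive probability, $\theta_\ell(f)=\infty$ and $\theta_\ell(f_n)\to\infty$.
\item Suppose that $1/(d+4)<a<1/(d+2)$. Then $\{\max f>\ell\}$ has positive probability, and a.s.~on this event $\theta_\ell(f)=\infty$ and $\theta_\ell(f_n)\to\infty$. Moreover, a.s., every critical point of $f$ in $\{f>0\}$ is an accumulation point of modes.
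\end{enumerate}
\end{thm}

Here is the idea. Between steps $n$ and $2n$, the resampling adds to the density a ripple of width $h_n$ and height $(nh_n^d)^{-1/2}$. When $a=1/(d+4)$, all these ripples have curvature of the same order. The Hessian at a point then performs a random walk in the time $t=\log n$, and a critical point may split whenever an eigenvalue passes near zero. The smoothed occupation density of the gradient at zero is essentially a nonnegative martingale, with variance of order $\int t^{-d/2}\,\dd t$. For $d\ge3$ it is bounded in $L^2$, and the splitting can go on forever. For $d=1$, each opportunity to split moves the martingale by an amount of order one, so there are only finitely many. For $d=2$ the moves are too small for this argument, and we need a second process, built from a function that is superharmonic away from the singular matrices.

\subsection{Tails at the canonical bandwidth}
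For integers $k\ge2$, put
\[
\pi(k)=\begin{cases}1/k&\text{if $d=1$ and $a=1/5$},\\ 1/\log k&\text{if $d=2$ and $a=1/6$},\\ 1&\text{in all other cases with $a\ge1/(d+4)$}.\end{cases}
\]
\begin{thm}\label{thm:tail}
Let $1/(d+4)\le a<1/(d+2)$. For every dataset and every $\ell>0$ there is a $c_0>0$ such that
\[
\Pr\{\theta_\ell(f)\ge k\}\ge c_0\,\pi(k)\quad\text{for all $k\ge2$}.
\]
Moreover, $\E\,\theta_\ell(f)=\infty$ and $\E\,\theta_\ell(f_n)\to\infty$.
\end{thm}
With $d=1$ and $h_n\propto n^{-1/5}$, almost every simulation path thus settles on a finite count, while the mean count grows without bound with the length of the simulation. With $d=2$ and $h_n\propto n^{-1/6}$, the count is a.s.~finite, but even $\log\{1+\theta_\ell(f)\}$ has infinite mean. We do not prove matching upper bounds for the tails.

\subsection{Large samples}
\begin{thm}\label{thm:freq}
Let $y_1,y_2,\ldots$ be i.i.d.~from a density $f_\true$ whose derivatives up to order two are bounded and uniformly continuous. Let $0<\ell<\max f_\true$. Assume that $\ell$ is not a critical value of $f_\true$, and that the critical points above $\ell$ are nondegenerate.
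\begin{enumerate}[label=(\roman*)]
\item If $a<1/(d+4)$, then $\Pr\{\theta_\ell(f)=\theta_\ell(f_\true)\}\to1$ in probability as $\nobs\to\infty$.
\item If $1/(d+4)\le a<1/(d+2)$, then for each $\eps>0$ there is a $c_0>0$ such that, for all large $\nobs$, with probability at least $1-\eps$ over the data,
\[
\Pr\{\theta_\ell(f)\ge k\}\ge c_0\,\pi(k)\quad\text{for all $k\ge2$}.
\]
\end{enumerate}
\end{thm}
In particular, at the canonical bandwidth with $d\ge3$, the posterior probability of infinitely many modes does not vanish as data accumulate. Any smaller exponent restores both convergence and consistency.

\section{The posterior mean as a martingale}\label{sec:martingale}
Put
\[
\beta=\tfrac12(1/a-d)>1,\qquad s_n=(nh_n^d)^{-1/2}\asymp h_n^\beta .
\]
The canonical bandwidth corresponds to $\beta=2$, and $a<1/(d+4)$ to $\beta>2$. We write $\E_n$ and $\Var_n$ for moments given $\calG_n$, $\Delta X_n=X_{n+1}-X_n$ for increments, $\Lap$ for the Laplacian, and $B(x,r)$ for closed balls. Let $\norm{g}_{C^j}=\max_{i\le j}\norm{\nabla^ig}_\infty$ and $g^{[n]}=h_n^{-d}g(\cdot/h_n)$. We use the weight $w(z)=(1+|z|)^{-d-2}$ and set $w_n=w^{[n]}$. Implied constants may depend on $K,a,c,d$ and on fixed parameters such as $L$ and $p$ below. Unless we say otherwise, they do not depend on times, locations or the configuration of points.

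\subsection{Moment bounds}
Let $Q_n=q_n^{[n]}$ be the law of $\sum_{k\ge n}I_kh_kZ_k$, where $I_k\sim{\rm Bernoulli}(1/(k+1))$ and $Z_k\sim K$ are all independent. Its Fourier transform is
\[
\widehat Q_n(\xi)=\prod_{k\ge n}\frac{k+\widehat K(h_k\xi)}{k+1}.
\]
With $\PP_n$ the empirical measure, put $F_n=\PP_n*Q_n$. This is the posterior mean at step $n$. The product formula and the associated martingale are from \citet{joint}; see also \citet[App.~D]{christensen}. Since $(n+1)Q_n=nQ_{n+1}+Q_{n+1}*K^{[n]}$, we have
\begin{equation}\label{eq:increment}
\Delta F_n=\frac1{n+1}\{Q_{n+1}(\cdot-Y_{n+1})-Q_{n+1}*f_n\},\qquad \E_n\,\Delta F_n=0 .
\end{equation}

\begin{lem}\label{lem:q}
Uniformly in $n$, $\widehat q_n(\xi)\asymp(1+|\xi|)^{-d-2\beta}$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item $|\nabla^jq_n|\lesssim w$ for integers $0\le j<2\beta$. For some $\gamma\in(0,1)$, $|\nabla^2q_n(z+z')-\nabla^2q_n(z)|\lesssim|z'|^\gamma w(z)$ when $|z'|\le1$.
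\item Division of the Fourier transform by $\widehat q_n$ preserves integrals, and maps bounded subsets of the Schwartz space to bounded subsets.
\end{enumerate}
\end{lem}
\begin{proof}
With $e_k=\widehat K((n/k)^a\xi)$, we have $\log\widehat q_n(\xi)=\sum_{k\ge n}\log\{1-(1-e_k)/(k+1)\}$. As $\inf\widehat K>-1$, this is $-\sum_{k\ge n}(1-e_k)/(k+1)+O(1)$. Let $k_*=n\max(1,|\xi|)^{1/a}$. Then $|e_k|\lesssim(k/k_*)^a$ for $n\le k<k_*$, and $1-e_k\lesssim(k_*/k)^a$ for $k\ge k_*$. Hence $\log\widehat q_n(\xi)=-\log(k_*/n)+O(1)$, which is the first claim.

Each derivative of the $k$th term is $O(k^{-1}(n/k)^a)$, so each derivative of $\log\widehat q_n$ is bounded. All derivatives of $\widehat q_n^{\,\pm1}$ are therefore $O((1+|\xi|)^{\mp(d+2\beta)})$. This gives (ii). Fourier inversion and integration by parts give (i), for any $\gamma<\min(1,2\beta-2)$.
\end{proof}
Applying (ii) to $K$ shows that
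\begin{equation}\label{eq:deconv}
f_n=J_n^{[n]}*F_n,
\end{equation}
where the $J_n$ are even, integrate to one, and are bounded in the Schwartz space.

\begin{lem}\label{lem:moments}
Let $D_{m,j}(x)=\max_{m\le m'\le2m}|\nabla^j(F_{m'}-F_m)(x)|$, where $0\le j<2\beta$, and let $p\ge2$ be a power of two. On $\{\norm{F_n}_\infty\le L\}$, for all $m\ge n$,
\[
\sup_x\E_n\,D_{m,j}(x)^p+\int\E_n\,D_{m,j}(x)^p\,\dd x\lesssim(s_mh_m^{-j})^p .
\]
\end{lem}
\begin{proof}
For a random function $g$, let $[g]_p^p$ be the larger of $\sup_x\E_n|g(x)|^p$ and $\int\E_n|g|^p$. This defines a translation invariant norm, so $[w_k*f_k]_p\lesssim[F_k]_p$ by~\eqref{eq:deconv}. By~\eqref{eq:increment} and Lemma~\ref{lem:q}, for $q\ge2$,
\[
\E_k|\nabla^j\Delta F_k|^q\lesssim k^{-q}h_k^{-jq-d(q-1)}\,w_k*f_k\lesssim k^{-1}(s_kh_k^{-j})^q\,w_k*f_k .
\]
For martingale differences $X_k$, Rosenthal's inequality bounds the $p$th moment of the largest absolute partial sum by a multiple of $\E(\sum\E_{k-1}X_k^2)^{p/2}+\sum\E|X_k|^p$ \citep[Theorem~2.11]{hall}. Together with Minkowski's inequality, it gives
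\[
[D_{m,j}]_p\lesssim s_mh_m^{-j}\sup_{k\ge n}\big([F_k]_{p/2}^{1/2}+[F_k]_1^{1/p}\big).
\]
Now $[F_k]_1\le\max(L,1)$, because $F_k$ is a martingale of densities. If $\sup_k[F_k]_{p/2}\lesssim1$, the display proves the lemma for $p$. Summing its case $j=0$ over $m=2^in$ then gives $\sup_k[F_k]_p\lesssim1$. The result follows by induction.
\end{proof}

For $p>d$ and $0<h\le r\le\infty$, Sobolev's inequality reads
\begin{equation}\label{eq:sobolev}
\sup_{B(x,r)}|g|^p\lesssim h^{-d}\int_{B(x,2r)}(|g|^p+h^p|\nabla g|^p).
\end{equation}
Thus, in the setting of the lemma,
\begin{equation}\label{eq:supbound}
\E_n\norm{D_{m,j}}_\infty^p\lesssim h_m^{p(\beta-j)-d}\qquad\text{if $j+1<2\beta$}.
\end{equation}
Take $p$ large and sum over dyadic $m$. Then $F_n$ converges a.s.~in $\norm{\cdot}_{C^1}$ to a limit $f$, and in $\norm{\cdot}_{C^2}$ if $\beta>2$. The derivatives concerned are uniformly continuous, so by~\eqref{eq:deconv} $f_n\to f$ in the same norms. As $\int f\le1$ and $\E f=F_\nobs$, the limit is a density. It is Lipschitz, so it vanishes at infinity. If $\beta=2$, then~\eqref{eq:supbound} and the Borel--Cantelli lemma give, for every $\eta>0$,
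\begin{equation}\label{eq:hessgrowth}
\norm{\nabla^2F_n}_\infty+h_n^{-1}\norm{\nabla(f-F_n)}_\infty=o(n^\eta)\quad\text{a.s.}
\end{equation}
In that case $\nabla f$ is H\"older continuous with every exponent below one.

We measure the future fluctuations near $x$ by
\[
R_n(x)=1+\frac{h_n}{s_n}\sup_{B(x,2h_n)}|\nabla(f-F_n)|+\frac1{s_n}\Big(w_n*\max_{n\le m\le4n}|F_m-F_n|\Big)(x).
\]
By~\eqref{eq:sobolev}, the block starting at $m=2^in$ contributes $O((h_m/h_n)^{\beta-1-d/p})$ to the conditional $L^p$ norm of the middle term. Lemma~\ref{lem:moments} bounds the last term directly. Hence, for every $p$,
\begin{equation}\label{eq:R}
\E_n\,R_n(x)^p\lesssim1\quad\text{on }\{\norm{F_n}_\infty\le L\}.
\end{equation}

\subsection{Localisation and the square root transform}
A \emph{start} consists of a time $n_0$, a ball $U$ of radius at most one, a number $L\ge1$, and a configuration $Y_1,\ldots,Y_{n_0}$ such that
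\[
\norm{F_{n_0}}_{C^1}\le L,\qquad F_{n_0}\ge1/L\ \text{ on $U$}.
\]
After a start, all probabilities are conditional on this configuration, and $n_0$ is always taken large in terms of $L$. Put $n_i=2^in_0$ and $\delta_0=a(\beta-1)/2$. Let $\tau$ be the first $m$ with $\norm{F_m-F_{n_i}}_{C^1}>n_i^{-\delta_0}$, where $n_i<m\le n_{i+1}$. By~\eqref{eq:supbound}, $\Pr(n_i<\tau\le n_{i+1})$ decays faster than any power of $n_i$. So, for every $k$ and uniformly over starts with a given $L$,
\begin{equation}\label{eq:tau}
\E(\tau^k;\tau<\infty)\to0\quad\text{as }n_0\to\infty .
\end{equation}
On the event $\{\norm f_{C^1}<L,\ \min_Uf>1/L\}$, every large $n_0$ gives a start. To prove that a local property holds a.s.~throughout $\{f>0\}$, it therefore suffices to prove it inside $U$, on $\{\tau=\infty\}$, after a start.

For $n<\tau$ we have $\norm{F_n-F_{n_0}}_{C^1}\lesssim n_0^{-\delta_0}$, and $\norm{f_n-F_n}_\infty\lesssim h_n$ by~\eqref{eq:deconv}. Also $|\Delta F_n|\lesssim s_n^2$. Hence, for $n\le\tau$, $F_n\ge1/(2L)$ on the $1/(4L^2)$-neighbourhood $U'$ of $U$. Put
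\[
S_n=2\sqrt{F_n},\qquad S=2\sqrt f,\qquad b_n(x)=\frac{1+w_n(x-Y_{n+1})}{ns_n}.
\]
On $\{n<\tau\}$,
\begin{equation}\label{eq:b}
\frac1n\lesssim b_n\lesssim s_n,\qquad \E_n\,b_n\lesssim\frac1{ns_n},\qquad \E_n\,b_n^2\lesssim\frac1n,\qquad\int_Ub_n\lesssim s_nh_n^d .
\end{equation}
Let $\zeta_n$ be the stationary Gaussian field obtained by convolving white noise with $Q_{n+1}/(n+1)$. The square root stabilises the variance, so that $\Delta S_n$ has nearly the same first two moments as $\zeta_n$. For a multi-index $\alpha$, write $\partial_n^\alpha=s_n^{-1}h_n^{|\alpha|}\partial^\alpha$.

\begin{lem}\label{lem:incr}
On $\{n<\tau\}$, $|\partial_n^\alpha\Delta F_n|\lesssim b_n$ on $\real^d$ for $|\alpha|<2\beta$. There is a $\delta\in(0,a)$ such that, for $x,x'\in U'$ and $|\alpha|,|\alpha'|\le2$,
\begin{gather*}
\partial_n^\alpha\Delta S_n=F_n^{-1/2}\partial_n^\alpha\Delta F_n+O(n^{-\delta}b_n),\qquad \E_n\,\partial_n^\alpha\Delta S_n=O(n^{-1-\delta}),\\
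\E_n\{\partial_n^\alpha\Delta S_n(x)\,\partial_n^{\alpha'}\Delta S_n(x')\}=\E\{\partial_n^\alpha\zeta_n(x)\,\partial_n^{\alpha'}\zeta_n(x')\}+O(n^{-1-\delta}).
\end{gather*}
The last line also holds with $F_n^{-1/2}\partial_n^\alpha\Delta F_n$ in place of $\partial_n^\alpha\Delta S_n$, and likewise for $\alpha'$.
\end{lem}
\begin{proof}
The first claim follows from~\eqref{eq:increment}, since $f_n$ is bounded. As $w\lesssim w*K$, we have $\PP_n*w_n\lesssim w_n*f_n\lesssim1$. By Lemma~\ref{lem:q}, $\nabla^2F_n$ thus varies by $O(r^\gamma h_n^{-2-\gamma})$ over distances $r\le h_n$. Comparing it with difference quotients of the bounded function $\nabla F_n$ at $r=h_n^{3/2}$ gives $\norm{\nabla^2F_n}_\infty\lesssim h_n^{-2+\gamma/2}$. Now write
\[
\Delta S_n=F_n^{-1/2}\Delta F_n-F_n^{-1/2}(F_n^{1/2}+F_{n+1}^{1/2})^{-2}(\Delta F_n)^2
\]
and apply $\partial_n^\alpha$. The first term is conditionally centred, and the derivatives falling on $F_n^{-1/2}$ contribute $O(h_n^{\gamma/2}b_n)$. The second term contributes $O(s_nb_n^2)$. With~\eqref{eq:b}, this proves the first displayed line. Finally,
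\[
\E_n\{\partial_n^\alpha\Delta F_n(x)\partial_n^{\alpha'}\Delta F_n(x')\}=\frac1{(n+1)^2}\int\partial_n^\alpha Q_{n+1}(x-y)\,\partial_n^{\alpha'}Q_{n+1}(x'-y)f_n(y)\,\dd y+O(h_n^d/n).
\]
Here $f_n(y)=\{F_n(x)F_n(x')\}^{1/2}+O(h_n+|y-x|+|y-x'|)$, and by Lemma~\ref{lem:q} the error contributes $O(h_n/n)$.
\end{proof}

By isotropy, $\nabla\zeta_n(x)$ has covariance $\nu_nI$ with $\nu_n\asymp s_n^2/(nh_n^2)$, and it is uncorrelated with $\zeta_n(x)$ and $\nabla^2\zeta_n(x)$. Define
\[
\sigma_n^2=\sum_{m\ge n}\nu_m\asymp s_n^2/h_n^2,\qquad G_n=\nabla S_n/\sigma_n,\qquad H_n=\nabla^2S_n .
\]
The covariance of $\partial_{ij}\zeta_n(x)$ and $\partial_{kl}\zeta_n(x)$ is $\gamma_n(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$ for some $\gamma_n>0$. We give the symmetric matrices the Euclidean structure in which this covariance is $\gamma_n$ times the identity. If $\beta=2$, then $\sigma_n\asymp h_n$ and $\gamma_n\asymp1/n$, and we put
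\[
t_n=1+\sum_{n_0\le m<n}\gamma_m\asymp1+\log(n/n_0).
\]

For $\beta\le2$, let $j_*=\lfloor\beta\rfloor+1$, so that $\beta<j_*<2\beta$. We measure the roughness of $F_n$ near $x$ by
\[
N_n(x)=1+(w_n*|T_n|^p)(x),\qquad T_n=s_n^{-1}h_n^{j_*}\nabla^{j_*}F_n .
\]
For $p>d$ and $r\ge1$, Morrey's inequality gives
\begin{equation}\label{eq:osc}
\sup_{y\in B(x,rh_n)}|\nabla^{j_*-1}F_n(y)-\nabla^{j_*-1}F_n(x)|\lesssim r^2N_n(x)^{1/p}s_nh_n^{1-j_*}.
\end{equation}
Finally, let $\rho(g)=(1+|g|^2)^{-k_0}$ for $g\in\real^d$. We fix first $k_0>d$ and then a power of two $p\ge2k_0+6$. Both are taken large enough for the arguments below, and depend only on $K,a,c,d$.

\appendix
\section{Local estimates}\label{app:local}
\subsection{A local limit lemma}
The following lemma is a version of Lindeberg's replacement argument. We write $\phi_\Sigma$ for the ${\rm N}(0,\Sigma)$ density.

\begin{lem}\label{lem:llt}
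After a start, let $V_m\in\real^k$ be adapted, and let $\Sigma_{n_0}\ge\cdots\ge\Sigma_n>0$ be nonrandom. Put $\eta_m=\Sigma_m^{-1/2}\Delta V_m$ and $\Gamma_m=I-\Sigma_m^{-1/2}\Sigma_{m+1}\Sigma_m^{-1/2}$. Suppose that, on $\{m<\tau\}$,
\[
|\eta_m|\lesssim m^{-\delta},\qquad\norm{\Gamma_m}\lesssim m^{-1},\qquad|\E_m\,\eta_m|+\norm{\E_m\,\eta_m\eta_m^{\top}-\Gamma_m}\lesssim m^{-1-\delta}.
\]
Let $u_m(v)=\E\{\phi_{\Sigma_m}(V_m-v);\tau>m\}$. Then $\norm{u_n-u_{n_0}}_\infty=o(1)(\det\Sigma_{n_0})^{-1/2}$, where $o(1)\to0$ as $n_0\to\infty$, uniformly in $n$. In particular, $\norm{u_n}_\infty\lesssim(\det\Sigma_{n_0})^{-1/2}$.
\end{lem}
\begin{proof}
For $|\eta|\le1$ and $0\le\Gamma\le I/2$, Taylor's formula and the heat equation give
\[
\phi_{I-\Gamma}(z+\eta)=\phi_I(z)+\nabla\phi_I(z)\cdot\eta+\tfrac12\nabla^2\phi_I(z)\cdot(\eta\eta^\top-\Gamma)+O\big(|\eta|^3+\norm\Gamma|\eta|+\norm\Gamma^2\big)\phi_{2I}(z).
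\]
Hence, on $\{m<\tau\}$,
\[
\E_m\,\phi_{\Sigma_{m+1}}(V_{m+1}-v)=\phi_{\Sigma_m}(V_m-v)+O(m^{-1-\delta})\phi_{2\Sigma_m}(V_m-v).
\]
The expectation of the last factor on $\{m<\tau\}$ is $u_m*\phi_{\Sigma_m}(v)\le\norm{u_m}_\infty$. Therefore
\[
u_{m+1}(v)=u_m(v)+O(m^{-1-\delta})\norm{u_m}_\infty-\E\{\phi_{\Sigma_{m+1}}(V_{m+1}-v);\tau=m+1\}.
\]
Dropping the last term gives $\norm{u_m}_\infty\lesssim\norm{u_{n_0}}_\infty$. The middle terms then sum to $O(n_0^{-\delta})(\det\Sigma_{n_0})^{-1/2}$. The bound on $\Gamma_m$ gives $\det\Sigma_m\ge m^{-C}\det\Sigma_{n_0}$, so~\eqref{eq:tau} controls the sum of the last terms.
\end{proof}

\begin{lem}\label{lem:points}
After a start, the following hold uniformly in $n\ge n_0$ and $x,x'\in U$. Here $\bar\E$ denotes expectation restricted to $\{\tau>n\}$.
\begin{enumerate}[label=(\roman*)]
\item $\sigma_n^{-d}\,\bar\E\,\rho(G_n(x))\lesssim\sigma_{n_0}^{-d}$ and $\sigma_n^{-d}\,\bar\E\,\phi(G_n(x))=\sigma_{n_0}^{-d}\{\phi(G_{n_0}(x))+o(1)\}$.
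\item On $\{\tau=\infty\}$, the vector $(S(x),\nabla S(x))$ has a subprobability density that is $O(s_{n_0}^{-1}\sigma_{n_0}^{-d})$.
\item Let $\beta=2$. For a fixed integrable $u>0$ with $\log u$ Lipschitz,
\[
\sigma_n^{-d}\,\bar\E\,\rho(G_n(x))u(H_n(x))\lesssim\sigma_{n_0}^{-d}\,t_n^{-d(d+1)/4}.
\]
If $G_{n_0}(x)$ and $H_{n_0}(x)$ are $O(1)$, then, once $t_n$ exceeds a constant,
\[
\sigma_n^{-d}\,\bar\E\{\phi(G_n(x));H_n(x)\le-\sqrt{t_n}\,I\}\gtrsim\sigma_{n_0}^{-d}.
\]
\item With $r=|x-x'|$ and $e(r)^2=\sum_{m\ge n_0}\nu_m\min(1,r/h_m)^2$,
\[
\sigma_n^{-2d}\,\bar\E\,\phi(G_n(x))\phi(G_n(x'))\lesssim\sigma_{n_0}^{-d}\max\{\sigma_n,e(r)\}^{-d}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
In each case we use Lemma~\ref{lem:llt}, whose hypotheses are supplied by Lemma~\ref{lem:incr}.

(i) Take $V_m=\nabla S_m(x)$ and $\Sigma_m=\sigma_m^2I$, and note that $\rho\lesssim\rho*\phi$.

(ii) Take $V_m=(S_m(x),\nabla S_m(x))$, let $\Sigma_m$ be the sum over $k\ge m$ of the covariances of $(\zeta_k(x),\nabla\zeta_k(x))$, and let $n\to\infty$. A bound on densities is preserved under weak limits.

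(iii) Take $V_m=(\nabla S_m(x),H_m(x))$ and $\Sigma_m={\rm diag}\{\sigma_m^2I,(1+t_n-t_m)I\}$. The upper bound follows as in (i). For the lower bound, fix a ball $O$ of matrices that are all $\le-2I$, and let $Z$ be a standard Gaussian symmetric matrix. The integral of $u_n(0,\cdot)$ over $\sqrt{t_n}\,O$ equals
\[
\sigma_{n_0}^{-d}\big\{\phi(G_{n_0})\Pr(Z+H_{n_0}/\sqrt{t_n}\in O)+o(1)\big\}\gtrsim\sigma_{n_0}^{-d}.
\]
It also equals $\sigma_n^{-d}\bar\E\{\phi(G_n);H_n+Z\in\sqrt{t_n}\,O\}$, with $Z$ independent of the resampling. By (i), the event $\norm Z>\sqrt{t_n}$ contributes an arbitrarily small multiple of $\sigma_{n_0}^{-d}$ when $t_n$ is large. Outside this event, $H_n+Z\in\sqrt{t_n}\,O$ implies $H_n\le-\sqrt{t_n}\,I$.

(iv) The bound with $\sigma_n$ follows from (i). For $r>0$, take $V_m=(\nabla S_m(x),\nabla S_m(x')-\nabla S_m(x))$. Let $C_k$ be the covariance of the same vector formed from $\zeta_k$, and let $\Sigma_m=\sum_{k\ge m}C_k$. We claim that
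\begin{equation}\label{eq:Ck}
C_k\asymp\nu_k\,{\rm diag}\{I,\min(1,r/h_k)^2I\}.
\end{equation}
With $z=(x'-x)/h_{k+1}$, this says that
\[
\xi\mapsto v\cdot\xi+(v'\cdot\xi)(e^{iz\cdot\xi}-1)/\min(1,|z|)
\]
has norm $\asymp|v|+|v'|$ in $L^2(\widehat q_{k+1}^{\,2}\,\dd\xi)$, for $v,v'\in\real^d$. The first summand is real and has norm $\asymp|v|$. The second has norm $\lesssim|v'|$, and its imaginary part has norm $\gtrsim|v'|$. The last bound is uniform in $z$, by expanding the sine as $z\to0$ and by the Riemann--Lebesgue lemma as $z\to\infty$. This proves~\eqref{eq:Ck}.

It follows that $\Sigma_m\gtrsim P_m^2$, where $P_m=\sigma_m{\rm diag}\{I,\min(1,r/h_m)I\}$. The coordinates of $P_m^{-1}\Delta V_m$ are integrals of the $\partial_m^\alpha\Delta S_m$, $|\alpha|\le2$, against nonrandom signed measures of bounded mass on the segment from $x$ to $x'$. So Lemma~\ref{lem:llt} applies, and $\norm{u_n}_\infty\lesssim\sigma_{n_0}^{-d}e(r)^{-d}$. Change coordinates, with unit Jacobian, to $(\nabla S_n(x),\nabla S_n(x'))$. There $\Sigma_n\le2\sigma_n^2I$. Further Gaussian smoothing does not increase the supremum of a density, and $\phi_{\sigma_n^2I}\le2^d\phi_{2\sigma_n^2I}$ on $\real^{2d}$. The bound follows.
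\end{proof}

\subsection{Drift estimates}
Let $\calL\chi(g)=\Lap\chi(g)+g\cdot\nabla\chi(g)+d\,\chi(g)$. Then $\calL\phi=0$, and $\calL\rho/\rho\to d-2k_0$ at infinity.

\begin{lem}\label{lem:drift}
Let $\beta\le2$ and $\chi\in\{\phi,\rho\}$. Let $u>0$ satisfy $|\nabla^iu|\le Au$ for $i\le3$, with $u\equiv1$ if $\beta<2$. For $x\in U$, put $X_n=\sigma_n^{-d}\chi(G_n(x))u(H_n(x))$. On $\{n<\tau\}$,
\begin{equation}\label{eq:generator}
\E_n\,\Delta X_n=\sigma_n^{-d}\Big\{\frac{\nu_n}{2\sigma_n^2}\,u\,\calL\chi+\frac{\gamma_n}2\,\chi\Lap u+O(n^{-1-\delta}\rho u)\Big\}.
\end{equation}
If $\chi=\rho$, and $p$ is large in terms of $A,k_0,K,a,c,d$, then also
\begin{equation}\label{eq:Ndrift}
\E_n\,\Delta\{X_nN_n(x)\}\le n^{-1}X_n\{C-N_n(x)\}.
\end{equation}
The constants depend on $u$ only through $A$.
\end{lem}
\begin{proof}
We have $G_{n+1}=(\sigma_n/\sigma_{n+1})(G_n+\nabla\Delta S_n/\sigma_n)$ and $\sigma_n/\sigma_{n+1}=1+\nu_n/(2\sigma_n^2)+O(n^{-2})$. Expand to second order, using Lemma~\ref{lem:incr} and the bounds $(1+|g|)^i|\nabla^i\chi(g)|\lesssim\rho(g)$ for $i\le3$. The mixed term falls into the error, since $\nabla\zeta_n(x)$ and $\nabla^2\zeta_n(x)$ are uncorrelated. So does the third order term, since $\E_n\,b_n^3\lesssim s_n/n$. This proves~\eqref{eq:generator}.

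Let $\chi=\rho$. Then $|\Delta X_n|\lesssim X_nb_n(x)$. Also $\E_nX_{n+1}\le(1+A'/n)X_n$, where $A'$ does not depend on $p$, nor on $L$ once $n_0$ is large. At any $y\in\real^d$ we have $T_{n+1}=(1-\eps_n)(T_n+\eta)$, with $n\eps_n\to a(j_*-\beta)>0$, $\E_n\eta=0$ and $|\eta|\lesssim b_n(y)$. Moreover,
\[
|T_n+\eta|^p\le|T_n|^p+p|T_n|^{p-2}T_n\cdot\eta+C(1+|T_n|^{p-2})|\eta|^2,
\]
and $\E_n(X_{n+1}\eta)=\E_n(\eta\,\Delta X_n)=O(X_n/n)$. If $pa(j_*-\beta)>A'+3$, it follows that
\begin{align*}
\E_n\,X_{n+1}|T_{n+1}|^p&\le X_n\{(1-3/n)|T_n|^p+Cn^{-1}(1+|T_n|^{p-1})\}\\
&\le X_n\{(1-2/n)|T_n|^p+C'/n\}.
\end{align*}
Integrating in $y$ against $w_{n+1}(x-y)\le(1+1/n)w_n(x-y)$ gives~\eqref{eq:Ndrift}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(i)}\label{app:conv}
\subsection{The level, and the case $\beta>2$}\label{app:smooth}
Both arguments here are of the type introduced by \citet{bulinskaya}. We work after a start, on $\{\tau=\infty\}$.

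First let $\beta\ge2$. By Lemma~\ref{lem:points}(ii), the set of $x\in U$ with $|S(x)-2\sqrt\ell|\le r$ and $|\nabla S(x)|\le r^{1-1/(2d)}$ has expected volume $O(r^{d+1/2})$ as $r\to0$. If $f$ had a critical point of height $\ell$ inside $U$, this set would contain a ball of radius $r$ for all small $r$, by the H\"older continuity of $\nabla f$. By Fatou's lemma, $\ell$ is a.s.~not a critical value of $f$.

Now let $\beta>2$. In the same way, $\liminf_{r\to0}r^{-d}\Leb\{x\in U\colon|\nabla S(x)|\le r\}<\infty$ a.s. Let $x$ be a critical point inside $U$. For any $M$ and all small $r$, this set contains every $x+rz$ with $|z|\le M$ and $|\nabla^2S(x)z|\le1/2$. If $\nabla^2S(x)$ were singular, the volume of these $z$ would be unbounded in $M$. So all critical points of $f$ in $\{f>0\}$ are nondegenerate. The superlevel sets at positive levels are compact and $\norm{f_n-f}_{C^2}\to0$, so the implicit function theorem proves the theorem in this case.

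\subsection{Nearly degenerate critical points}
For the rest of this appendix, $\beta=2$ and $d\le2$. Fix a start and let $\eta=\delta/2$. We replace $\tau$ by its minimum with the first $n\ge n_0$ for which $\norm{\nabla^2F_n}_\infty>n^\eta$. By~\eqref{eq:hessgrowth}, it still suffices to work on $\{\tau=\infty\}$. The upper bounds of Lemma~\ref{lem:points} remain valid.

For a symmetric matrix $H$ and a large parameter $\Lambda$, put
\[
\mu=(1+|H|^2)^{(d-1)/2},\qquad\lambda=\det H/\mu,\qquad\kappa=(9\Lambda^2+\lambda^2)^{1/2}.
\]
Let $\lambda_*(H)$ be the least singular value of $H$. Then $|\lambda|\lesssim\lambda_*(H)$, and the two are comparable when $|\lambda|\ge1$. The derivatives of $\mu$ and $\lambda$ of order $i\ge1$ are $O(\mu^{1-i})$. Hence, for $j=\pm1$, the functions $\mu^j\kappa^{-4}$ and $\mu^j\kappa^{-6}$ satisfy the hypothesis of Lemma~\ref{lem:drift} with $A$ independent of $\Lambda$. When $d=2$, orthonormal coordinates are given by
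\[
H=\begin{pmatrix}\sqrt2z_1+z_2&z_3\\z_3&\sqrt2z_1-z_2\end{pmatrix},\qquad\det H=2z_1^2-z_2^2-z_3^2 .
\]

\begin{lem}\label{lem:upsilon}
For $d=2$ there is a smooth function $\Upsilon\asymp\mu$, with bounded derivatives of orders one to three, such that $\Lap\Upsilon\le C(1+|\lambda|)^{-6}$.
\end{lem}
\begin{proof}
Let $r=|H|$ and $s=\det H/r^2\in[-1,2]$. On the unit sphere, $s$ is a spherical harmonic of degree two, with squared gradient $4(1+s)(2-s)$. Thus
\[
\Lap\{rg(s)\}=r^{-1}\{2g-6sg'+4(1+s)(2-s)g''\}.
\]
For $g(s)=1+12|s|-s^2\ge1$ and $s\ne0$, the bracket is $-14-48|s|-8s+18s^2<0$. The function $rg(s)$ is Lipschitz. Let $\Upsilon$ be its convolution with a smooth density supported in the unit ball. Then $\Lap\Upsilon\le0$ at distance more than one from the cone $\{\det H=0\}$. Within that distance, both $\Lap\Upsilon$ and $\lambda$ are bounded.
\end{proof}

Let $u^{(-1)}=1$. Let $u^{(1)}=\Upsilon$ if $d=2$, and $u^{(1)}=1$ if $d=1$. Thus $(u^{(j)})^2\asymp\mu^{j+1}$. In the integrals below, $\phi$ and $\rho$ are evaluated at $G_n(x)$, and functions of a matrix at $H_n(x)$. For $j=\pm1$, define
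\[
\Phi_n^{(j)}=\sigma_n^{-d}\int_U\phi\,u^{(j)}\,\dd x,\qquad W_n^{(j)}=\frac1{n\sigma_n^d}\int_U\rho\,\mu^j\kappa^{-6}N_n\,\dd x .
\]
The quantity $nW_n^{(1)}$ is a soft count of the nearly degenerate critical points of $F_n$. Our goal is to show that $\sum_nW_n^{(1)}<\infty$, which we do by comparing $W_n^{(j)}$ with the conditional variance of $\Delta\Phi_n^{(j)}$.

Call a sequence $e_n$ \emph{negligible} if $\E\sum_{n<\tau}|e_n|<\infty$. Since $\mu\lesssim n^\eta$ before $\tau$, Lemma~\ref{lem:points}(i) and (iii) show that
\begin{equation}\label{eq:negl}
n^{-1-\delta}\sigma_n^{-d}\int_U\rho\,\mu\,\dd x\qquad\text{and, for $d=2$,}\qquad n^{-1}\sigma_n^{-d}\int_U\rho\,\mu^{-5}\,\dd x
\end{equation}
are negligible. Let $\calR=\{H\colon\kappa\le\mu/\Lambda\}$ if $d=2$, and $\calR=\real$ if $d=1$. Given $M$, call $x\in U$ \emph{regular} at time $n$ if
\[
|G_n(x)|\le M,\qquad N_n(x)\le M,\qquad H_n(x)\in\calR,\qquad|\lambda(H_n(x))|\ge\Lambda .
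\]
Put $\widetilde W_n^{(j)}=n^{-1}\sigma_n^{-d}\int_U\mu^j\kappa^{-6}\,\ind\{x\text{ regular}\}\,\dd x$. The first step reduces the problem to regular points.

\begin{lem}\label{lem:transfer}
There is an $M$, independent of $\Lambda$, with the following property. For all large $\Lambda$ there is a $C$, depending on $\Lambda$ and the start, such that for $j=\pm1$ and all stopping times $T\le\tau$,
\[
\E\sum_{n<T}W_n^{(j)}\le C+C\,\E\sum_{n<T}\widetilde W_n^{(j)} .
\]
\end{lem}
\begin{proof}
On $\calR$ we have $1\le|\nabla\lambda|\le5$ for large $\Lambda$. For $d=2$ this is because $2|H|\le|\nabla\det H|\le4|H|$. Also, on $\calR$,
\[
\Lap(\mu^j\kappa^{-4})=\mu^j\kappa^{-6}\big\{(24\lambda^2/\kappa^2-4)|\nabla\lambda|^2+O(1/\Lambda)\big\}.
\]
The bracket is bounded, and it is at most $-1$ when $|\lambda|\le\Lambda$. Off $\calR$, both $\Lap(\mu^j\kappa^{-4})$ and $\mu^j\kappa^{-6}$ are $O(\mu^{-5})$, with a constant depending on $\Lambda$. Consider the three processes
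\[
X^1=\sigma_n^{-d}\rho\mu^j\kappa^{-6}N_n,\qquad X^2=\sigma_n^{-d}\rho\mu^j\kappa^{-6},\qquad X^3=\sigma_n^{-d}\phi\mu^j\kappa^{-4}.
\]
Apply Lemma~\ref{lem:drift}, and discard terms whose integrals over $U$ are negligible by~\eqref{eq:negl}. In units of $n^{-1}\sigma_n^{-d}\mu^j\kappa^{-6}$, the three drifts are at most
\[
\rho(C_1-N_n),\qquad-\rho+C_2\phi,\qquad\phi\big(-c_3+C_3\ind\{H_n\in\calR,\ |\lambda|\ge\Lambda\}\big),
\]
with positive constants independent of $\Lambda$. For the second bound we take $k_0$ so large that, outside a compact set, $\calL\rho$ outweighs the Laplacian term in~\eqref{eq:generator}. On that compact set, $\rho\lesssim\phi$.

The drift of $X^1+C_1X^2+C_1C_2X^3/c_3$ is therefore at most $-\rho N_n+C_4\phi\ind\{H_n\in\calR,|\lambda|\ge\Lambda\}$. Choose $M$ so that $C_4\phi\le\rho N_n/2$ whenever $|G_n|>M$ or $N_n>M$. After integration over $U$, we have a nonnegative process whose drift is at most $-W_n^{(j)}/2+C_4\widetilde W_n^{(j)}$ plus a negligible term. Optional stopping completes the proof.
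\end{proof}

With $M$ fixed, we now take $\Lambda$ large. Near a regular point the gradient is then almost linear, and we can compute how $\Phi_n^{(j)}$ responds to a new observation.

\begin{lem}\label{lem:variance}
Let $\Lambda$ be large enough. On $\{n<\tau\}$ we have $|\Delta\Phi_n^{(j)}|\lesssim1$ and $\widetilde W_n^{(j)}\lesssim\Var_n(\Delta\Phi_n^{(j)})+e_n$, with $e_n$ negligible.
\end{lem}
\begin{proof}
Write $u=u^{(j)}$, $\Phi_n=\Phi_n^{(j)}$, $h=h_n$ and $\sigma=\sigma_n$.

\emph{Linearisation.} Define the $\calG_n$-measurable linear functional
\[
\calD g=\sigma^{-d}\int_UF_n^{-1/2}\big\{u(H_n)\nabla\phi(G_n)\cdot\nabla g/\sigma+\phi(G_n)\nabla u(H_n)\cdot\nabla^2g\big\}\,\dd x,
\]
and let $I_n=\sigma^{-d}\int_U\rho\,b_n\,\dd x$. By Lemma~\ref{lem:incr} and Taylor's formula, $|\Delta\Phi_n|\lesssim n^\eta I_n$ and $|\Delta\Phi_n-\calD\Delta F_n|\lesssim n^{\eta-\delta}I_n$. Here the change in $\sigma_n$ is absorbed because $1/n\le s_nb_n$. By~\eqref{eq:b}, $I_n\lesssim s_n$, which bounds the jumps. Also
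\[
\E_n\,I_n^2\lesssim s_n\,\E_n\,I_n\lesssim n^{-1}\sigma^{-d}\int_U\rho\,\dd x .
\]
So $\E_n(\Delta\Phi_n-\calD\Delta F_n)^2$ is negligible. It remains to bound from below
\begin{equation}\label{eq:varr}
\Var_n(\calD\Delta F_n)=\frac1{(n+1)^2}\int\{r(y)-\bar r\}^2f_n(y)\,\dd y,
\end{equation}
where $r(y)=\calD\{Q_{n+1}(\cdot-y)\}$ and $\bar r=\int rf_n$.

\emph{Geometry near regular points.} By Lemma~\ref{lem:points}(i), points within $2h$ of $\partial U$ contribute negligibly to $\widetilde W_n^{(j)}$. Among the other regular points, take a maximal $h$-separated family $(x_i)$. Fix $i$, write $A=H_n(x_i)$, and let $\mu_i,\lambda_i$ be the values of $\mu,\lambda$ at $A$. Let $\lambda'$ be the eigenvalue of $A$ of least modulus, with unit eigenvector $e$. Then $|\lambda'|\asymp|\lambda_i|\ge\Lambda$ and $|\det A|=\mu_i|\lambda_i|$.

Since $H_n=F_n^{-1/2}\nabla^2F_n+O(1)$ and $hn^\eta\lesssim1$, it follows from~\eqref{eq:osc} that $H_n=A+O(1)$ on $B(x_i,2h)$, uniformly in $\Lambda$. Hence $y\mapsto y-A^{-1}\nabla S_n(y)$ is a contraction of $B(x_i,h)$, and $\nabla S_n$ has a zero $x_i^*$ there. In the variable $v=A(y-x_i^*)/\sigma$ we have, on $B(x_i,2h)$,
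\begin{equation}\label{eq:linear}
G_n(y)=v+O(|v|/\Lambda),\qquad\sigma^{-d}\,\dd y=\dd v/|\det A| .
\end{equation}
On this ball $\mu\asymp\mu_i$ and $\kappa\asymp|\lambda_i|$, and regular points have $|v|\le2M$. Consequently, up to a negligible term,
\begin{equation}\label{eq:Wtilde}
\widetilde W_n^{(j)}\lesssim n^{-1}\sum_i\mu_i^{j-1}|\lambda_i|^{-7}.
\end{equation}

\emph{A test function at each point.} Fix a smooth $\varphi$, supported in the unit ball, with $\int\varphi=0$ and $\varphi(z)=z_1^2/2$ for $|z|\le1/2$. Let $g_i(y)=h^2\varphi_i((y-x_i^*)/h)$, where $\varphi_i$ is $\varphi$ rotated so that the first axis points along $e$. Then $|\nabla g_i|/\sigma\lesssim|v|/|\lambda'|$ everywhere. On $B(x_i^*,h/2)$, which contains all $v$ up to a radius of order $\Lambda$, we have $\nabla g_i/\sigma=e\,(e\cdot v)/\lambda'$.

On the support of $g_i$, the factors $F_n^{-1/2}$ and $u(H_n)$ are constant up to relative errors $O(h)$ and $O(1/\Lambda)$. The term of $\calD g_i$ containing $\nabla u$ is $O(1/|\det A|)$. It is present only if $u=\Upsilon$, and then $u(A)/|\lambda'|\gtrsim\Lambda$ because $A\in\calR$. Since $\int(e\cdot\nabla\phi(v))(e\cdot v)\,\dd v=-1$, we obtain from~\eqref{eq:linear}
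\[
\calD g_i=-\frac{u(A)}{F_n(x_i)^{1/2}\,\lambda'\,|\det A|}\{1+O(1/\Lambda+h)\}.
\]
For large $\Lambda$, therefore,
\begin{equation}\label{eq:response}
(\calD g_i)^2\gtrsim\mu_i^{j-1}\lambda_i^{-4}.
\end{equation}

\emph{Summation.} By Lemma~\ref{lem:q}(ii), $g_i=Q_{n+1}*\psi_i$, where $\int\psi_i=0$ and $|\psi_i(y)|\le C_kh^2(1+|y-x_i|/h)^{-k}$ for every $k$. Thus $\calD g_i=\int(r-\bar r)\psi_i$. We have $\int|\psi_i|\lesssim h^{d+2}$, and $\sum_i|\psi_i|\lesssim h^2$ by separation. On $U'$, $f_n\gtrsim1$. The integral of $\sum_i|\psi_i|$ outside $U'$ decays faster than any power of $n$, while $\norm r_\infty$ grows at most polynomially. The Cauchy--Schwarz inequality gives
\[
\sum_i(\calD g_i)^2\lesssim h^{d+2}\int(r-\bar r)^2\sum_i|\psi_i|\lesssim h^{d+4}\int(r-\bar r)^2f_n+n^{-1}.
\]
Finally, $h^{d+4}\asymp1/n$. Combining this with~\eqref{eq:varr}, \eqref{eq:Wtilde} and~\eqref{eq:response} proves the lemma.
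\end{proof}

We need a variant of the weak type inequality of \citet{burkholder}.

\begin{lem}\label{lem:weak}
Let $(X_n)_{n\ge n_0}$ be nonnegative and adapted, with $X_{n_0}$ constant and $|\Delta X_n|\le C_0$. Put $b=X_{n_0}+\E\sum_n(\E_n\Delta X_n)^+$. For $y\ge4C_0^2$,
\[
\Pr\Big\{\sum_n\Var_n(\Delta X_n)\ge y\Big\}\le6b/\sqrt y .
\]
\end{lem}
\begin{proof}
The centred martingale part $X'$ of $X$ is bounded below by $-X_{n_0}-\sum_n(\E_n\Delta X_n)^+$. So $\E|X'_T|\le2b$ for bounded stopping times $T$. Let $T$ be the first time that $|X'|\ge\sqrt y$. Then $\Pr(T<\infty)\le2b/\sqrt y$. Since $|X'_{T\wedge n}|\le2\sqrt y$, we also have $\E\sum_{n<T}\Var_n(\Delta X_n)\le4b\sqrt y$. Now apply Markov's inequality.
\end{proof}

\begin{prop}\label{prop:summable}
Almost surely, $\sum_{n<\tau}W_n^{(1)}<\infty$.
\end{prop}
\begin{proof}
Fix $\Lambda$ as above. In this proof, constants may depend on $\Lambda$ and the start. Let $V_T^{(j)}=\sum_{n<T}\Var_n(\Delta\Phi_n^{(j)})$, a sum with bounded terms. Lemmas~\ref{lem:transfer} and~\ref{lem:variance} give
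\begin{equation}\label{eq:domination}
\E\sum_{n<T}W_n^{(j)}\le C+C\,\E\,V_T^{(j)}
\end{equation}
for all stopping times $T\le\tau$. By stopping when $V^{(1)}$ passes a large value, we see that it suffices to prove $V_\tau^{(1)}<\infty$ a.s.

Since $\calL\phi=0$, the drift of $\Phi^{(-1)}$ is negligible by~\eqref{eq:generator}. Lemma~\ref{lem:weak} then gives $V_\tau^{(-1)}<\infty$ a.s. For $d=1$ the two processes coincide, and we are done.

Let $d=2$. Let $T$ be the minimum of $\tau$ and the first time that $V^{(-1)}\ge y_0$. By~\eqref{eq:domination}, $\E\sum_{n<T}W_n^{(-1)}<\infty$. Let $T_y$ be the minimum of $T$ and the first time that $V^{(1)}\ge y$. By~\eqref{eq:domination} again, $\E\sum_{n<T_y}W_n^{(1)}\le C(1+y)$. Now~\eqref{eq:generator}, Lemma~\ref{lem:upsilon} and the Cauchy--Schwarz inequality give, up to a negligible term,
\[
(\E_n\,\Delta\Phi_n^{(1)})^+\lesssim\frac1{n\sigma_n^d}\int_U\rho\,\kappa^{-6}\,\dd x\le\big(W_n^{(-1)}W_n^{(1)}\big)^{1/2}.
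\]
For each fixed $m$, it follows that
\[
\E\sum_{n<T_y}(\E_n\,\Delta\Phi_n^{(1)})^+\le C_m+C\Big(\E\sum_{m\le n<T}W_n^{(-1)}\Big)^{1/2}(1+y)^{1/2}.
\]
As $m$ is arbitrary, the left side is $o(\sqrt y)$ as $y\to\infty$. Lemma~\ref{lem:weak}, applied to $\Phi^{(1)}$ stopped at $T_y$, gives $\Pr(V_T^{(1)}\ge y)\to0$. Thus $V_T^{(1)}<\infty$ a.s. Finally, $T=\tau$ for all large $y_0$, a.s.
\end{proof}

\subsection{Stabilisation of the critical points}
Let $\Theta_n(x)=N_n(x)^{1/p}R_n(x)$. For $y\in B(x,2h_n)$ and $n\le m\le4n$, we claim that
\begin{equation}\label{eq:Theta}
\begin{split}
|\nabla^2F_n(y)-\nabla^2F_n(x)|&+|\nabla^2(f_m-F_n)(y)|\\
&+h_n^{-1}|\nabla(f_m-F_n)(y)|+h_n^{-1}|\nabla(f-F_n)(y)|\lesssim\Theta_n(x).
\end{split}
\end{equation}
The first and last terms are covered by~\eqref{eq:osc} and the definition of $R_n$. For the others, write
\[
f_m-F_n=J_m^{[m]}*(F_m-F_n)+(J_m^{[m]}*F_n-F_n).
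\]
In the first part, put the derivatives on $J_m$ and use the definition of $R_n$. In the second, expand $\nabla F_n$ around $y$. The linear term cancels because $J_m$ is even, and~\eqref{eq:osc} bounds the remainder, as well as the difference of Hessians. This proves~\eqref{eq:Theta}.

By~\eqref{eq:R}, inserting the factor $R_n(x)^p$ in the integral defining $W_n^{(1)}$ gives a variable with conditional mean $O(W_n^{(1)})$. Restricting to those $n$ with $\sum_{m\le n}W_m^{(1)}\le y$, and letting $y\to\infty$, shows that the series in Proposition~\ref{prop:summable} remains a.s.~finite. The compact set $\{f\ge\ell/4\}$ is covered by finitely many rational balls contained in $\{f>0\}$. Hence, a.s., the quantities
\[
W_n^*=h_n^{-d}\int_{\{f\ge\ell/4\}}\rho\,\mu\,(1+|\lambda|)^{-6}\,\Theta_n^p\,\dd x,
\]
which are defined for large $n$, satisfy $\sum_nW_n^*/n<\infty$. We can therefore choose $m_k\in[2^k,2^{k+1})$ with $W_{m_k}^*\to0$. The rest of the argument is deterministic, and constants may depend on the realisation. Extend $(f_n)$ to real indices $t$ by linear interpolation.

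Let $n=m_k$ be large and $h=h_n$. Let $\mathcal F_k$ consist of $f$ and the $f_t$ with $n\le t\le4n$. Suppose that $x\in\{f\ge\ell/2\}$ is a critical point of some member of $\mathcal F_k$. Put $A=\nabla^2F_n(x)$ and $\Theta=\inf_{B(x,h)}\Theta_n\ge1$. Since $B(x,h)\subset B(x',2h)$ for each $x'\in B(x,h)$, \eqref{eq:Theta} gives, for $y\in B(x,h)$,
\begin{equation}\label{eq:affine}
|\nabla g(y)-A(y-x)|\le C_1\Theta h\qquad\text{for all }g\in\mathcal F_k\cup\{F_n\}.
\end{equation}
For all these $g$ other than $f$, it also gives $\norm{\nabla^2g(y)-A}\le C_1\Theta$. We claim that, for large $k$ and every such $x$,
\begin{equation}\label{eq:nondeg}
\lambda_*(A)>8C_1\Theta .
\end{equation}
Suppose not, and consider the set of $x+hz$ with $|z|\le1$ and $|Az|\le16C_1\Theta$. If $d=1$, this is all of $B(x,h)$. If $d=2$, it has volume $\gtrsim h^2\min(1,\Theta/\norm A)$, and on it $\mu\gtrsim\max(1,\norm A/\Theta)$. In both cases $|G_n|+|\lambda|\lesssim\Theta$ on the set. Hence $W_n^*\gtrsim\Theta^{p-2k_0-6}\ge1$, which is false for large $k$.

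Three facts follow from~\eqref{eq:affine} and~\eqref{eq:nondeg}.
\begin{enumerate}[label=(\alph*)]
\item Every $g\in\mathcal F_k$ has a critical point in $B(x,h/4)$, by Brouwer's theorem applied to $y\mapsto y-A^{-1}\nabla g(y)$. It has none with $h/4\le|y-x|\le h$.
\item If $g\ne f$, this critical point is unique and nondegenerate, and has the same index as $A$.
\item If $A$ is negative definite, then $\nabla f$ points inwards on $\partial B(x,h)$, so $f$ has a mode in $B(x,h)$.
\end{enumerate}

Since $h_{m_{k+1}}\ge h_{m_k}/4$, the annuli in (a) cover a punctured neighbourhood of any critical point of $f$ in $\{f\ge\ell/2\}$. These critical points are therefore isolated, and so finite in number. By Section~\ref{app:smooth}, none has height $\ell$. Let $x_1,\ldots,x_q$ be those above $\ell$, and take disjoint closed balls $B_i\subset\{f>\ell\}$ centred at them. For large $t$, convergence in $C^1$ implies that $f_t>\ell$ on each $B_i$, and that all critical points of $f_t$ above $\ell$ lie in the interiors of the $B_i$.

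The intervals $[m_k,4m_k]$ cover all large $t$, so these critical points are nondegenerate by (b). By the implicit function theorem, the number of each index in $B_i$ is eventually constant in $t$. For $t=m_k$, each of them is within $h/4$ of a critical point of $f$ by (a), and that point must be $x_i$. By (b) at $x=x_i$, there is exactly one. If it is a mode of $f_t$, then (b) and (c) show that $x_i$ is a mode of $f$. Conversely, if $x_i$ is a mode of $f$, it is strict because it is an isolated critical point. Then $f_t$ eventually has a mode in $B_i$, by uniform convergence. Thus $\theta_\ell(f_n)=\theta_\ell(f)$ for all large $n$. \qed

\section{Proofs of the lower bounds and the large sample results}\label{app:div}
A \emph{peak} is a closed ball $B(x,r)$ with $f(x)>\max(\ell,\max_{\partial B(x,r)}f)$. By uniform convergence, the existence of $k$ disjoint peaks implies
\begin{equation}\label{eq:peaks}
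\theta_\ell(f)\ge k\qquad\text{and}\qquad\liminf_n\theta_\ell(f_n)\ge k .
\end{equation}
For $\beta\le2$, call $x$ an \emph{$L$-flat point} at time $n$ if
\[
\norm{F_n}_{C^1}\le L,\qquad F_n(x)\ge\ell+2/L,\qquad|\nabla F_n(x)|\le L\sigma_n,\qquad N_n(x)\le L,
\]
and, when $\beta=2$, also $|\nabla^2F_n(x)|\le L$.

\subsection{Peaks near a flat point}
\begin{prop}\label{prop:peaks}
Let $\beta\le2$. For each $L$ there are $c_L>0$ and $n_L$ with the following property. If $x_0$ is $L$-flat at a time $n_0\ge n_L$, then for all $k\ge2$,
\[
\Pr\{B(x_0,2h_{n_0})\text{ contains $k$ disjoint peaks}\given\calG_{n_0}\}\ge c_L\,\pi(k).
\]
\end{prop}
\begin{proof}
We have a start with $U=B(x_0,h_{n_0})$. By~\eqref{eq:osc} and the form of $w$, both $G_{n_0}$ and $N_{n_0}$ are $O(1)$ on $U$, and so is $H_{n_0}$ if $\beta=2$.

\emph{Candidates.} For $x\in U$, let $a_n=\sigma_n^{-d}\,\bar\E\,\rho(G_n(x))N_n(x)$. By~\eqref{eq:Ndrift} and Lemma~\ref{lem:points}(i),
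\[
a_{n+1}\le(1-1/n)a_n+C\sigma_{n_0}^{-d}/n,
\]
so $a_n\lesssim\sigma_{n_0}^{-d}$. Call $x$ a candidate at time $n$ if $\tau>n$, $|G_n(x)|\le M$ and $N_n(x)\le M$, and, when $\beta=2$, also $H_n(x)\le-\sqrt{t_n}\,I$. For large $M$, the ratio $\phi/(\rho N_n)$ is uniformly small where $|G_n|>M$ or $N_n>M$. By Lemma~\ref{lem:points}(i) and (iii), we can therefore fix $M$ such that
\begin{equation}\label{eq:candidate}
\sigma_n^{-d}\,\E\{\phi(G_n(x));x\text{ is a candidate}\}\gtrsim\sigma_{n_0}^{-d},
\end{equation}
provided, when $\beta=2$, that $t_n$ exceeds a constant.

\emph{From candidates to peaks.} We show that if $x$ is a candidate, then $B(x,h_n)$ is a peak with conditional probability $\gtrsim1$. The requirement $f(x)>\ell$ fails with arbitrarily small probability when $n_0$ is large, because $F_n(x)\ge\ell+1/L$ and $\E_n(f-F_n)(x)^2\lesssim s_n^2$.

Let $\beta=2$ and $t_n$ be large. By~\eqref{eq:osc}, for some $c_1>0$,
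\begin{equation}\label{eq:concave}
\nabla^2F_n\le-c_1\sqrt{t_n}\,I\quad\text{on }B(x,2h_n).
\end{equation}
On $\partial B(x,h_n)$ we then have $f-f(x)\le\{C+R_n(x)-c_2\sqrt{t_n}\}s_n$ with $c_2>0$, and~\eqref{eq:R} gives the claim.

Let $\beta<2$. By~\eqref{eq:osc}, $F_n$ varies by $O(s_n)$ on $B(x,h_n)$. For $|z|\le1$, put
\[
\Xi(z)=\frac{(f-F_n)(x+h_nz)}{s_nF_n(x)^{1/2}} .
\]
It suffices to show that, for any fixed $C$ and all large $n$, the event $\{\Xi(0)>\max_{|z|=1}\Xi(z)+C\}$ has conditional probability bounded away from zero. Suppose instead that this probability tends to zero along a sequence of configurations with $n\to\infty$. The laws of $\Xi$ are tight in the uniform topology, by Lemma~\ref{lem:moments} and~\eqref{eq:R}. Make a new start at time $n$, with constant $2L$ and ball $B(x,h_n)$. By Lemma~\ref{lem:incr}, with probability tending to one, the martingale increments of $\Xi$ are $O(s_n)$, and its predictable covariances are within $o(1)$ of
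\[
\Gamma(z-z')=s_n^{-2}\sum_{m\ge n}\E\,\zeta_m(h_nz)\zeta_m(h_nz').
\]
By Lemma~\ref{lem:q}, these functions $\Gamma$ are radial, uniformly bounded and uniformly Lipschitz, and $\Gamma(0)-\Gamma(z)\gtrsim1$ for $|z|=1$. By the martingale central limit theorem \citep[Corollary~3.1]{hall}, a subsequence of $\Xi$ converges in law to a continuous Gaussian field $\Xi_\infty$. Its correlation between the centre and any point of the unit sphere is one and the same number $\varrho<1$. The field $\Xi'=\Xi_\infty-\varrho\,\Xi_\infty(0)$ on the sphere is independent of $\Xi_\infty(0)$, and
\[
\Xi_\infty(0)-\max_{|z|=1}\Xi_\infty(z)=(1-\varrho)\,\Xi_\infty(0)-\max_{|z|=1}\Xi'(z)
\]
exceeds $C$ with positive probability. The event is open, so this is a contradiction.

\emph{The second moment.} Call $x$ successful if it is a candidate and $B(x,h_n)$ is a peak. Put
\[
Z=\frac{\sigma_{n_0}^d}{\sigma_n^d\,\Leb(U)}\int_U\phi(G_n(x))\,\ind\{x\text{ successful}\}\,\dd x .
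\]
By~\eqref{eq:candidate} and the previous step, $\E\,Z\gtrsim1$. For $0<z\le2$, the ratio $e(zh_{n_0})/\sigma_{n_0}$ is $\gtrsim z^{\beta-1}$ if $\beta<2$, and $\gtrsim z\sqrt{\log(4/z)}$ if $\beta=2$. Lemma~\ref{lem:points}(iv) gives
\[
\E\,Z^2\lesssim\int_0^2\frac{\sigma_{n_0}^d\,z^{d-1}\,\dd z}{\max\{\sigma_n,e(zh_{n_0})\}^d}\lesssim v_n,\qquad v_n=\begin{cases}1&\text{if }\beta<2,\\1+\int_1^{t_n}t^{-d/2}\,\dd t&\text{if }\beta=2.\end{cases}
\]
By the Paley--Zygmund inequality, $Z\ge\E\,Z/2$ with probability $\gtrsim1/v_n$.

Take a maximal family of successful points at mutual distances greater than $2h_n$. Their peaks are disjoint, and the balls of radius $2h_n$ around them cover all successful points. If $\beta<2$, each such ball contributes $O((h_n/h_{n_0})^{d(2-\beta)})$ to $Z$, and this tends to zero as $n\to\infty$. If $\beta=2$, then by~\eqref{eq:concave} the part of the ball where $|G_n|\le M$ has diameter $O(\sigma_n/\sqrt{t_n})$. So the ball contributes $O(t_n^{-d/2})$. In the first case take $n$ large, and in the second take $t_n$ to be a large constant multiple of $k^{2/d}$, up to rounding. Then $Z\ge\E\,Z/2$ forces $k$ disjoint peaks, and $1/v_n\gtrsim\pi(k)$.
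\end{proof}

\subsection{Proofs of Theorems~\ref{thm:freq}, \ref{thm:tail} and~\ref{thm:main}(ii)}
\begin{proof}[Proof of Theorem~\ref{thm:freq}]
Let $n=\nobs$, and let $\bar F_n=Q_n*f_\true$ be the mean of $F_n$ over the data. Rosenthal's inequality for independent summands shows that $\nabla^j(F_n-\bar F_n)$ satisfies the moment bounds of Lemma~\ref{lem:moments}, with $m=n$. By~\eqref{eq:sobolev}, $F_n-\bar F_n\to0$ in probability in $C^1$, and in $C^2$ if $\beta>2$. Also $\bar F_n\to f_\true$ in $C^2$.

If $\beta>2$, then~\eqref{eq:supbound} shows that the posterior concentrates on every $C^2$ neighbourhood of $f_\true$. By the implicit function theorem, $\theta_\ell$ is constant on one such neighbourhood. This proves (i).

Let $\beta\le2$, and let $x_0$ maximise $f_\true$. Then $|\nabla\bar F_n(x_0)|\lesssim h_n\lesssim\sigma_n$ and $\norm{\nabla^2\bar F_n}_\infty\lesssim1$. By Lemma~\ref{lem:q}, also $\norm{\nabla^3\bar F_n}_\infty\lesssim1/h_n$. With the moment bounds, it follows that $|\nabla F_n(x_0)|/\sigma_n$ and $N_n(x_0)$ are bounded in probability, and so is $\nabla^2F_n(x_0)$ if $\beta=2$. Hence there is an $L$ such that, for all large $n$, the point $x_0$ is $L$-flat with probability at least $1-\eps$. Proposition~\ref{prop:peaks} and~\eqref{eq:peaks} prove (ii).
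\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:tail} and~\ref{thm:main}(ii)]
Apply the last paragraph to an i.i.d.~sample of size $n$ from a normal density with maximum above $\ell$. Replacing its first $\nobs$ points by the given data changes $\nabla^jF_n$ by $O(s_n^2h_n^{-j})$, uniformly. Hence, for some $L$ and some $n\ge n_L$, the values of $(Y_{\nobs+1},\ldots,Y_n)$ for which the centre of that normal density is $L$-flat form a set of positive Lebesgue measure. Since $K>0$, this set has positive probability under the resampling. By Proposition~\ref{prop:peaks}, there are $k$ disjoint peaks with probability at least $c_0\pi(k)$, for every $k\ge2$. Now use~\eqref{eq:peaks}. The statements about means follow from $\sum_k\pi(k)=\infty$ and Fatou's lemma. When $\pi\equiv1$, letting $k\to\infty$ gives divergence with positive probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(iii)}
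The preceding proof shows that $\Pr(\max f>\ell)>0$. To obtain an almost sure statement, we show that every critical point is flat infinitely often.

\begin{lem}\label{lem:recurrent}
Let $\beta<2$. Almost surely, for every $x\in\real^d$,
\[
\liminf_n\big\{N_n(x)+|\nabla(f-F_n)(x)|/\sigma_n\big\}<\infty .
\]
\end{lem}
\begin{proof}
It suffices to work on $\Omega_L=\{\sup_n\norm{F_n}_\infty\le L\}$. Let $n_i=2^i\nobs$ and
\[
X_i(x)=\sum_{j=1}^2(h_{n_i}^j/s_{n_i})^p\,\big(w_{n_i}*|\nabla^j(F_{n_{i+1}}-F_{n_i})|^p\big)(x).
\]
By Lemma~\ref{lem:moments}, $\E_{n_i}X_i(x)\le C_1$ when $\norm{F_{n_i}}_\infty\le L$. With $\xi_i=\log(1+X_i/C_1)$, it follows that $\E\{\exp\sum_{i<k}\xi_i(x);\Omega_L\}\le2^k$. If $|x-x'|\le h_{n_k}$ and $i<k$, then $|\xi_i(x)-\xi_i(x')|\le(d+2)\log2$. Apply Markov's inequality on an $h_{n_k}$-net of $B(0,k)$ with $O(2^k)$ points, and then the Borel--Cantelli lemma. We find that, a.s.~on $\Omega_L$, for every $x$,
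\[
\sum_{i<k}\xi_i(x)\le C_2k\quad\text{for all large $k$},
\]
where $C_2$ depends only on $d$.

Let $\eps=\frac12a\log2\cdot\min(\beta-1,1-\beta/2)$. We take $p$ so large that $p\eps>8C_2$ and $d/p\le1-\beta/2$. Fix $x$, and say that $j$ spoils $i$ if $\xi_j(x)>p\eps(1+|i-j|)$. An index $j$ spoils at most $2\xi_j(x)/(p\eps)$ indices. For large $k$, no $j\ge2k$ spoils any $i<k$, since $\xi_j(x)\le C_2(j+1)$. So fewer than $k/2$ of the indices $i<k$ are spoilt. There are thus infinitely many $i$ such that $X_j(x)^{1/p}\lesssim e^{\eps|i-j|}$ for all $j$.

For $j<i$ we have $w_{n_i}\le(h_{n_j}/h_{n_i})^dw_{n_j}$. Minkowski's inequality and~\eqref{eq:sobolev} give, for large $i$,
\begin{align*}
N_{n_i}(x)^{1/p}&\lesssim1+\sum_{j<i}2^{-a(i-j)(2-\beta-d/p)}X_j(x)^{1/p},\\
|\nabla(f-F_{n_i})(x)|/\sigma_{n_i}&\lesssim\sum_{j\ge i}2^{-a(j-i)(\beta-1)}X_j(x)^{1/p}.
\end{align*}
The coefficients are at most $e^{-2\eps|i-j|}$, so both sums are bounded along the unspoilt $i$.
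\end{proof}

Let $O$ be an open ball with rational centre and radius, and let $\mathcal E$ be the event that $O$ contains arbitrarily many disjoint peaks. Suppose that $f$ has a critical point $x\in O$ with $f(x)>\ell$. By Lemma~\ref{lem:recurrent}, there is an integer $L$ such that $x$ is $L$-flat at infinitely many times. By Proposition~\ref{prop:peaks}, $\limsup_n\Pr(\mathcal E\given\calG_n)\ge c_L>0$. L\'evy's zero--one law says that $\Pr(\mathcal E\given\calG_n)\to\ind_{\mathcal E}$ a.s., so $\mathcal E$ occurs, outside a null set. This holds simultaneously for all $O$. Taking $x$ to be a global maximiser of $f$ and using~\eqref{eq:peaks} proves divergence on $\{\max f>\ell\}$. Letting $\ell$ range over the positive rationals proves the last assertion of the theorem. \qed

\begin{thebibliography}{99}
\bibitem[Bariletto and Walker(2026)]{bariletto} Bariletto, N. and Walker, S.~G. (2026). Scalable posterior uncertainty for density-based clustering. arXiv:2603.03188.
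\bibitem[Battiston and Cappello(2025)]{battiston} Battiston, M. and Cappello, L. (2025). Bayesian predictive inference beyond martingales. arXiv:2507.21874.
\bibitem[Buczolich(2008)]{buczolich} Buczolich, Z. (2008). Irregular 1-sets on the graphs of continuous functions. \emph{Acta Math. Hungar.}, 121:371--393.
\bibitem[Bulinskaya(1961)]{bulinskaya} Bulinskaya, E.~V. (1961). On the mean number of crossings of a level by a stationary Gaussian process. \emph{Theory Probab. Appl.}, 6:435--438.
\bibitem[Burkholder(1966)]{burkholder} Burkholder, D.~L. (1966). Martingale transforms. \emph{Ann. Math. Statist.}, 37:1494--1504.
\bibitem[Christensen et~al.(2026)]{christensen} Christensen, D., Svardal, T., R{\o}nneberg, L., and Stoltenberg, E.~A. (2026). Posterior uncertainty for kernel density estimates. arXiv:2607.03927, original version.
\bibitem[Donoho(1988)]{donoho} Donoho, D.~L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.}, 16:1390--1420.
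\bibitem[Fong et~al.(2023)]{fong} Fong, E., Holmes, C., and Walker, S.~G. (2023). Martingale posterior distributions. \emph{J. R. Stat. Soc. Ser. B}, 85:1357--1391.
\bibitem[Geman and Horowitz(1980)]{geman} Geman, D. and Horowitz, J. (1980). Occupation densities. \emph{Ann. Probab.}, 8:1--67.
\bibitem[Geshkovski et~al.(2024)]{grs} Geshkovski, B., Rigollet, P., and Sun, Y. (2024). On the number of modes of Gaussian kernel density estimators. arXiv:2412.09080.
\bibitem[Hall and Heyde(1980)]{hall} Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press, New York.
\bibitem[Hilbert(2026)]{hilbert} Hilbert, T. (2026). Predictive inference via kernel density estimates. arXiv:2605.14008.
\bibitem[Hilbert et~al.(2026)]{joint} Hilbert, T., Christensen, D., Svardal, T., R{\o}nneberg, L., and Stoltenberg, E.~A. (2026). Posterior uncertainty for kernel density estimates via predictive inference. arXiv:2607.03927, revised version.
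\bibitem[It\^o(1964)]{ito} It\^o, K. (1964). The expected number of zeros of continuous stationary Gaussian processes. \emph{J. Math. Kyoto Univ.}, 3:207--216.
\bibitem[Klein(1976)]{klein} Klein, R. (1976). A representation theorem on stationary Gaussian processes and some local properties. \emph{Ann. Probab.}, 4:844--849.
\bibitem[Konakov and Mammen(1997)]{konakov} Konakov, V. and Mammen, E. (1997). The shape of kernel density estimates in higher dimensions. \emph{Math. Methods Statist.}, 6:440--464.
\bibitem[Lagarias and Maddock(2012)]{lagarias} Lagarias, J.~C. and Maddock, Z. (2012). Level sets of the Takagi function: generic level sets. \emph{Indiana Univ. Math. J.}, 61:1857--1884.
\bibitem[Li and Wade(2026)]{liwade} Li, Q. and Wade, S. (2026). Model-free Bayesian clustering and multimodal posterior summarisation. arXiv:2610.13397.
\bibitem[Mammen(1995)]{mammen} Mammen, E. (1995). On qualitative smoothness of kernel density estimates. \emph{Statistics}, 26:253--267.
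\bibitem[Mammen et~al.(1992)]{mmf} Mammen, E., Marron, J.~S., and Fisher, N.~I. (1992). Some asymptotics for multimodality tests based on kernel density estimates. \emph{Probab. Theory Related Fields}, 91:115--132.
\bibitem[Roeder(1990)]{roeder} Roeder, K. (1990). Density estimation with confidence sets exemplified by superclusters and voids in the galaxies. \emph{J. Amer. Statist. Assoc.}, 85:617--624.
\bibitem[Silverman(1981)]{silverman} Silverman, B.~W. (1981). Using kernel density estimates to investigate multimodality. \emph{J. R. Stat. Soc. Ser. B}, 43:97--99.
\bibitem[West(1991)]{west} West, M. (1991). Kernel density estimation and marginalization consistency. \emph{Biometrika}, 78:421--425.
\end{thebibliography}

\end{document}
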